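# Static Policies for Interval Bookings with Unit Capacities: A Short Proof Through One Revenue Identity

Claude

*Autonomous unpublished manuscript*

We revisit the revenue management model of Rusmevichientong, Sumida, Topaloglu and Bai (2023). Resources have unit capacity, independent requests for intervals of days arrive with known probabilities, and customers choose from assortments under a substitutable choice model. The main performance guarantee for this model concerns the itinerary based static policy, which represents each interval by a subset of its days. The policy earns at least $1/(1+\|\mathcal C\|)$ of the optimal expected revenue, where $\|\mathcal C\|$ is the size of the largest subset. Suitable subsets give the fraction $1/(2+\lceil(\mathsf D_{\max}-1)/\mathsf D_{\min}\rceil)$, where $\mathsf D_{\min}$ and $\mathsf D_{\max}$ are the shortest and longest durations of a request. We give a short proof of this guarantee, for the same policy and under the same assumptions, without value functions or induction. It adapts the split of revenue into price and surplus that is familiar from prophet inequalities. One identity, valid on every sample path of every policy, bounds the static policy from below and all policies from above. Changing one coefficient proves the $1/(2\mathsf D_{\max})$ guarantee for the resource based static policy as well.

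## 1. Introduction

A firm that takes advance bookings has to weigh each sale against the later sales that it rules out. When the firm rents distinct rooms for runs of consecutive days, the exact comparison depends on the calendar of every room, and the number of possible calendars is exponential. It is therefore useful to have policies that fix their offers in advance and still earn a provable share of the optimal revenue.

Rusmevichientong et al. (2023), henceforth RSTB, construct such policies under independent arrivals and substitutable choice. Their strongest guarantee, which we take as their main theorem, is for the itinerary based static policy. It is stated in their Theorem 5.1 and made explicit by their Theorem 5.2. They prove it by comparing approximate value functions with two dynamic programs. We show that it follows from direct bookkeeping of the revenue.

**Main Contributions:** The theorems below are due to RSTB, and we prove them in their model. Our contribution lies in the proofs, which invoke no earlier results.

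*One Identity for Both Bounds.* We rewrite the revenue of an arbitrary policy by exchanging two sums. The result shows that the itinerary based static policy earns at least a certain amount $W$ and that no policy earns more than $(1+\|\mathcal C\|)W$ (Theorem 3.1). This step replaces the polynomial value function approximation, the auxiliary linear approximation, the bound on opportunity costs, the appeal to monotonicity of the dynamic programming operator, and the induction in Appendix C of RSTB.

*One Rounding Step for the Subsets.* Rounding partial sums shows both that a linear program finds the best subsets and that these subsets are small (Theorem 4.1). We do not need total unimodularity.

*Two Further Results.* The same identity gives the guarantee for the resource based static policy, which RSTB prove separately (Theorem 5.1). We also give a sample path proof of the decomposition on which their rollout policies rest (Theorem 5.2).

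**Literature Review:** The backward recursions in RSTB descend from Rusmevichientong et al. (2020) and Ma et al. (2020), who also work with approximate value functions. Splitting revenue into a price and a surplus is a standard device for prophet inequalities; see Kleinberg and Weinberg (2012) and Feldman et al. (2015).

The argument closest to ours is in Baek and Ma (2019), who study selection under a conflict graph and a matroid; see also Baek and Ma (2022). They price each agent by the future surpluses that it blocks and regroup the prices by the blocked agent. We borrow this idea from their Proposition 2 and Lemma 2. Their prices are built from the acceptance probabilities of a prophet or a linear program, so their theorem concerns a different policy. Even without the matroid, their proof introduces this benchmark solution, compares the policy with it through Jensen's inequality, and regroups separately for the policy and the benchmark. We observe that the recursion of RSTB needs no benchmark solution, because its own assortments maximize the surplus. One regrouping then serves all policies, and customer choice enters through a single inequality.

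Later work gives better ratios for other policies. Hu and Wu (2025) obtain constant ratios under the basic attraction model. They also explain how a technique of Simchi-Levi et al. (2025) gives a ratio of order $1/\log \mathsf D_{\max}$ under general choice models. Zhang et al. (2026) obtain constant ratios under Markov chain choice when each period has a single known request type. These results do not cover the itinerary based static policy, and we know of no proof of its guarantee other than the original one.

**Organization:** Section 2 describes the model. Section 3 proves the guarantee, and Section 4 bounds the size of the subsets. Section 5 states the two further results, whose proofs are in the appendices. Section 6 concludes.

## 2. Problem Formulation

Let $\mathcal N$ be a finite set of resources and $\{1,\dots,T\}$ be the days of use. Each resource can serve one booking on each day, and all resources are initially free. Let $\mathcal F$ be the nonempty family of intervals of days that customers may request. We write $\mathsf D_{\min}$ and $\mathsf D_{\max}$ for the smallest and largest values of $|I|$ over $I\in\mathcal F$.

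Requests arrive over periods $q=1,\dots,Q$, at most one per period. Independently of the past, the request in period $q$ is for interval $I$ with probability $\lambda^q_I$. The firm sees the interval and offers an assortment $S\subseteq\mathcal N$. Given the past, the interval and the assortment, the customer chooses resource $i$ with probability $\phi^q_i(S)$, which is zero for $i\notin S$. With the remaining probability, she chooses nothing. If she chooses $i$ and this resource is free throughout $I$, then it is booked for $I$ and the firm earns $r_{i,I}$. Otherwise, no booking occurs.

As in RSTB, the choice model is *substitutable*, which means that
$$\phi^q_i(S)\le\phi^q_i(S')\qquad\text{whenever } i\in S'\subseteq S .$$

A policy may randomize and may use the entire history. Let $\mathsf{OPT}$ be the largest total expected revenue of any policy. A policy is *static* if, in each period, it draws its offer independently of the past from a distribution that depends only on the period and the requested interval.

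Unless we indicate otherwise, sums run over all $q\in\{1,\dots,Q\}$, $i\in\mathcal N$ and $I,J\in\mathcal F$. We write $[z]^+=\max\{z,0\}$.

## 3. Performance Guarantee for the Itinerary Based Static Policy

A subset $C_J\subseteq J$ is *intersection preserving* for $J\in\mathcal F$ if every $I\in\mathcal F$ that meets $J$ also meets $C_J$. For example, $J$ itself is such a subset. Fix any collection $\mathcal C=\{C_J:J\in\mathcal F\}$ of intersection preserving subsets, and define its norm as $\|\mathcal C\|=\max_J|C_J|$. For $q=Q,Q-1,\dots,1$, carry out the following two steps for all $i$ and $I$.

- **Compute Net Revenues:** Set
$$u^q_{i,I}=r_{i,I}-\sum_{k>q}\sum_{J}|I\cap C_J|\;w^k_{i,J}. \tag{1}$$

- **Choose Assortments and Weights:** Breaking ties arbitrarily, set
$$B^q_I\in\arg\max_{S\subseteq\mathcal N}\sum_j\phi^q_j(S)\,u^q_{j,I},\qquad w^q_{i,I}=\lambda^q_I\,\phi^q_i(B^q_I)\,u^q_{i,I}. \tag{2}$$

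The *itinerary based static policy* offers $B^q_I$ to a request for $I$ in period $q$. This is exactly the policy of RSTB, since substituting $\gamma^q_{i,I}=\sum_{k\ge q}w^k_{i,I}$ turns (1)–(2) into their equations (8)–(9). Let $\mathsf{STA}$ be its total expected revenue, and let $W=\sum_{q,i,I}w^q_{i,I}$.

Think of each triple $(k,i,J)$ as a sales opportunity of weight $w^k_{i,J}$. By (1), a booking of resource $i$ pays this weight to the later opportunity once for each day of $C_J$ that it takes, and keeps the net revenue. When period $k$ comes, the opportunity is either open or blocked. If it is open, the static policy collects its weight in expected net revenue. If it is blocked, it has already been paid its weight at least once. No policy can pay it more than $\|\mathcal C\|$ times. The proof writes down this account.

**Theorem 3.1 (Itinerary Based Guarantee)** *In the model of Section 2, for any collection $\mathcal C$ of intersection preserving subsets,*
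$$\mathsf{STA}\;\ge\;W\;\ge\;\frac{\mathsf{OPT}}{1+\|\mathcal C\|}.$$

*Proof:* For any $q$, $I$ and $S$, letting $S^+=\{i\in S:u^q_{i,I}>0\}$, we have
$$\sum_i\phi^q_i(S)\,[u^q_{i,I}]^+\;\overset{(a)}{\le}\;\sum_i\phi^q_i(S^+)\,u^q_{i,I}\;\overset{(b)}{\le}\;\sum_i\phi^q_i(B^q_I)\,u^q_{i,I}, \tag{3}$$
where $(a)$ is substitutability and $(b)$ is the choice of $B^q_I$. For $S=B^q_I$, each term on the far left is at least the corresponding term on the far right, so (3) forces them to be equal. Hence $w^q_{i,I}\ge0$.

*The identity.* Run any policy. Let $Y^q_{i,I}$ indicate that resource $i$ is booked for $I$ in period $q$, and let
$$Z^q_{i,I}=\sum_{k<q}\sum_J|J\cap C_I|\;Y^k_{i,J}.$$
Bookings of a resource are disjoint, so $Z^q_{i,I}$ counts the days of $C_I$ on which $i$ is already booked when period $q$ starts. Thus $Z^q_{i,I}\in\{0,1,\dots,\|\mathcal C\|\}$. Because $C_I$ is intersection preserving, $Z^q_{i,I}=0$ exactly when $i$ is free throughout $I$ at that time. Substituting for $r_{i,I}$ from (1) and collecting the coefficient of each weight, the revenue on every sample path is
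$$\sum_{q,i,I}r_{i,I}\,Y^q_{i,I}\;=\;\sum_{q,i,I}\Big(u^q_{i,I}\,Y^q_{i,I}+w^q_{i,I}\,Z^q_{i,I}\Big). \tag{4}$$

*Any policy.* Given the past, a request for $I$ and an offer $S$ in period $q$, resource $i$ is booked with probability at most $\phi^q_i(S)$. The request has probability $\lambda^q_I$, so (3) gives $\mathbb E\big[\sum_iu^q_{i,I}Y^q_{i,I}\big]\le\sum_iw^q_{i,I}$. Also, $w^q_{i,I}Z^q_{i,I}\le\|\mathcal C\|\,w^q_{i,I}$. By (4), we get $\mathsf{OPT}\le(1+\|\mathcal C\|)\,W$.

*The static policy.* Here $Y^q_{i,I}=1$ exactly when $Z^q_{i,I}=0$ and the customer in period $q$ requests $I$ and chooses $i$. The latter event has probability $\lambda^q_I\phi^q_i(B^q_I)$ and is independent of the past. Therefore, (2) and (4) give
$$\mathsf{STA}=\sum_{q,i,I}w^q_{i,I}\;\mathbb E\Big[\mathbb 1_{\{Z^q_{i,I}=0\}}+Z^q_{i,I}\Big]\;\ge\;W, \tag{5}$$
because the quantity in brackets is always at least one. ∎

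Theorem 3.1 gives Theorem 5.1 of RSTB, whose Appendix D shows that the ratio is tight. Discarding resources with nonpositive net revenue in (3) is the idea behind their Lemmas A.1 and C.1, and (3) does the work of both.

## 4. Intersection Preserving Subsets with the Smallest Norm

To choose the collection $\mathcal C$, we let each day $\ell\in J$ belong to $C_J$ with a fractional weight $x_{J,\ell}\ge 0$ and solve the linear program
$$\min_{x\ge0,\;t}\Big\{t\;:\;\sum_{\ell\in J}x_{J,\ell}\le t\quad\forall\,J,\qquad\sum_{\ell\in I\cap J}x_{J,\ell}\ge1\quad\forall\,I,J\text{ with }I\cap J\ne\varnothing\Big\}. \tag{6}$$
The family $\mathcal F$ has at most $\mathsf D_{\max}T$ intervals, and each one meets at most $2\mathsf D_{\max}^2$ intervals in $\mathcal F$. Thus (6) has $O(\mathsf D_{\max}^2T)$ variables and $O(\mathsf D_{\max}^3T)$ constraints.

The next theorem is Theorem 5.2 of RSTB. We prove it by rounding partial sums, a standard device for covering problems with consecutive ones; see Bartholdi et al. (1980).

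**Theorem 4.1 (Smallest Norm)** *Any optimal solution to (6) can be rounded to a collection of intersection preserving subsets with the smallest possible norm. This norm is at most $1+\lceil(\mathsf D_{\max}-1)/\mathsf D_{\min}\rceil$.*

*Proof:* Given any feasible $(x,t)$, let $C_J$ consist of the days $\ell\in J$ at which the function
$$g_J(\ell)=\Big\lfloor\sum_{h\in J,\;h\le\ell}x_{J,h}\Big\rfloor$$
satisfies $g_J(\ell)>g_J(\ell-1)$. This function is integer valued, nondecreasing, and lies between $0$ and $\lfloor t\rfloor$, so $|C_J|\le\lfloor t\rfloor$. If $I\in\mathcal F$ meets $J$ in the interval $[a,b]$, then feasibility gives $g_J(b)\ge g_J(a-1)+1$, so $C_J$ meets $I$. We have obtained an intersection preserving collection with norm at most $\lfloor t\rfloor$. Conversely, the indicators of any such collection are feasible for (6) with $t$ equal to its norm. The first claim follows.

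For the second claim, give weight $1$ to each endpoint of $J$ and weight $1/\mathsf D_{\min}$ to its other days. An interval in $\mathcal F$ that meets $J$ either contains an endpoint or consists of at least $\mathsf D_{\min}$ of the other days. The weights are therefore feasible with $t=2+(\mathsf D_{\max}-2)/\mathsf D_{\min}$. (If some $J$ is a single day, then $\mathsf D_{\min}=1$ and $t=\mathsf D_{\max}\ge1$.) Rounding gives a norm of at most $\lfloor t\rfloor=1+\lceil(\mathsf D_{\max}-1)/\mathsf D_{\min}\rceil$. ∎

With this collection, Theorem 3.1 yields the explicit guarantee
$$\mathsf{STA}\;\ge\;\frac{\mathsf{OPT}}{2+\lceil(\mathsf D_{\max}-1)/\mathsf D_{\min}\rceil}.$$

## 5. Resource Based Static Policy and Rollout

The guarantee for the itinerary based static policy is now fully proved. In this section, we turn to the other two results of RSTB on static policies.

Replace the coefficient $|I\cap C_J|$ in (1) with $|I\cap J|/|J|$, keep (2), and offer the resulting assortments. This is the *resource based static policy* of RSTB. Indeed, setting $\eta^q_{i,\ell}=\sum_{k\ge q}\sum_{J\ni\ell}w^k_{i,J}/|J|$ gives $u^q_{i,I}=r_{i,I}-\sum_{\ell\in I}\eta^{q+1}_{i,\ell}$, so (2) becomes their equations (6)–(7). The next result is their Theorem 4.1, and we prove it in Appendix A.

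**Theorem 5.1 (Resource Based Guarantee)** *In the model of Section 2, the total expected revenue of the resource based static policy is at least $\mathsf{OPT}/(2\mathsf D_{\max})$.*

Rollout requires the expected future revenue of a static policy from any calendar. Fix a static policy, and let $p^q_{i,I}$ be the probability that the customer in period $q$ requests $I$ and chooses $i$. With $V^{Q+1}_i=0$ and $V^q_i(a,b)=0$ for $a>b$, define
$$V^q_i(a,b)=V^{q+1}_i(a,b)+\sum_{\substack{[s,f]\in\mathcal F\\ [s,f]\subseteq[a,b]}}p^q_{i,[s,f]}\Big[r_{i,[s,f]}+V^{q+1}_i(a,s-1)+V^{q+1}_i(f+1,b)-V^{q+1}_i(a,b)\Big]. \tag{7}$$
The next result is Theorem 3.1 of RSTB, and we prove it in Appendix B.

**Theorem 5.2 (Decomposition for Rollout)** *In the model of Section 2, start a static policy in period $q$ from any calendar, and let $\mathcal M_i$ be the set of maximal intervals of free days of resource $i$. The expected revenue over periods $q,\dots,Q$ is $\sum_i\sum_{[a,b]\in\mathcal M_i}V^q_i(a,b)$.*

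## 6. Conclusion

Both guarantees of RSTB follow from identity (4). The two policies differ only in how much a booking pays to the later opportunities that it blocks. The smallest total payment to a blocked opportunity determines the lower bound on the static policy, and the largest determines the upper bound on the optimum. We have not revisited the tightness example of RSTB or their decomposition upper bounds. It would be interesting to see whether other payment rules give better ratios by the same argument.

## Appendix A: Proof of Theorem 5.1

Let $u$, $w$ and $W$ be computed with the modified coefficient. Inequality (3) and the nonnegativity of the weights use only (2) and substitutability, so they still hold. Identity (4) now holds with
$$Z^q_{i,I}=\sum_{k<q}\sum_J\frac{|J\cap I|}{|I|}\,Y^k_{i,J},$$
which is the fraction of the days of $I$ on which $i$ is already booked. This fraction is zero if $i$ is free throughout $I$, and lies in $[1/\mathsf D_{\max},1]$ otherwise.

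For any policy, the first terms in (4) contribute at most $W$ in expectation by (3), and the second terms contribute at most $W$ because $Z^q_{i,I}\le1$. Hence $\mathsf{OPT}\le2W$. For the resource based static policy, the equality in (5) holds as before, and the quantity in brackets is at least $1/\mathsf D_{\max}$. The policy therefore earns at least $W/\mathsf D_{\max}\ge\mathsf{OPT}/(2\mathsf D_{\max})$. ∎

## Appendix B: Proof of Theorem 5.2

RSTB motivate this theorem by noting that each resource faces its own stream of demand and that no booking can cross an occupied day. They then verify the formula by induction on the dynamic program. We apply their observation directly to sample paths.

Call the pair of chosen resource and requested interval an *attempt*. Under a static policy, the attempts in different periods are independent and do not depend on the calendar. Fix their realization. Let $R^q_i(a,b)$ be the revenue from scanning the attempts $(i,I)$ with $I\subseteq[a,b]$ over periods $q,\dots,Q$, accepting each one that overlaps none accepted earlier in the scan. This revenue is zero if $a>b$ or $q=Q+1$.

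An attempt on resource $i$ fails unless it lies within an interval in $\mathcal M_i$. Attempts on different resources, or within different intervals in $\mathcal M_i$, never conflict. The revenue of the policy is therefore $\sum_i\sum_{[a,b]\in\mathcal M_i}R^q_i(a,b)$.

For the same reason, if the attempt in period $q$ is $(i,[s,f])$ with $[s,f]\subseteq[a,b]$, then
$$R^q_i(a,b)=r_{i,[s,f]}+R^{q+1}_i(a,s-1)+R^{q+1}_i(f+1,b).$$
Otherwise, $R^q_i(a,b)=R^{q+1}_i(a,b)$. The attempt in period $q$ is independent of the later ones, so $\mathbb E[R^q_i(a,b)]$ satisfies (7) with its boundary conditions. It thus equals $V^q_i(a,b)$, and the result follows by taking expectations. ∎
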